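# Randomized Factor-Two Weighted Vertex Cover in Sublogarithmic Time with Short Messages

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study minimum-weight vertex cover in an $n$-node synchronous network with integer weights at most $W$ and distinct $O(\log n)$-bit identifiers. We give a randomized algorithm that needs no global knowledge, sends messages of $O(\log n+\log W)$ bits, and always outputs a vertex cover within $O(\log n/\log\log n)$ rounds. The cover weighs at most twice the optimum in expectation, and also with any prescribed constant probability. If the nodes know a polynomial upper bound on $n$, this probability can be made $1-1/\mathrm{poly}(n)$ within the same bounds. The best previous bound for factor two with short messages on general graphs was $O(\log n)$ rounds, even for unit weights.

The algorithm starts from a primal-dual solution of ratio slightly above two. If that cover is too heavy, walks guided by the dual solution reveal an independent set whose removal pays for the excess.

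Additional Key Words and Phrases: Approximation algorithms, CONGEST model, primal-dual method, vertex cover

## 1. INTRODUCTION

Let $G=(V,E)$ be an undirected graph on $n$ nodes with non-negative integer weights $w_v$. A set of nodes that touches every edge is a vertex cover, and the minimum-weight vertex-cover problem asks for the lightest one. We write $opt$ for its weight, $W$ for the largest node weight, and $\Delta$ for the largest degree.

Sequentially, factor two is achievable in linear time [Bar-Yehuda and Even 1981], and no smaller constant is achievable in polynomial time under the Unique Games Conjecture [Khot and Regev 2008]. Ratios slightly below two can be obtained by leaving out a color class [Hochbaum 1983], by parity arguments [Bar-Yehuda and Even 1985; Monien and Speckenmeyer 1985], or by semidefinite programming [Karakostas 2005].

In a network with unit weights, factor two follows from a maximal matching. This takes $O(\log n)$ randomized rounds [Israeli and Itai 1986], or $O(\log\Delta)+\mathrm{poly}(\log\log n)$ rounds [Barenboim et al. 2016].

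For general weights, Grandoni, Könemann and Panconesi [2008] gave a 2-approximation with $O(\log W)$-bit messages and $O(\log n+\log\hat W)$ expected rounds, where $\hat W$ is the average weight. Their algorithm is *fully distributed*: it uses no global knowledge of the network. Koufogiannakis and Young [2011] reduced the time to $O(\log n)$, and Ben-Basat et al. [2019] matched this deterministically for polynomial weights. For small degrees, Åstrand and Suomela [2010] need $O(\Delta+\log^*W)$ rounds.

Ratio $2+\epsilon$ can be reached faster. For constant $\epsilon$, short messages and $O(\log\Delta/\log\log\Delta)$ rounds suffice [Bar-Yehuda et al. 2017; Ben-Basat et al. 2019]. With unbounded messages, Davies-Peck [2026] needs only $O(\log n/(\log\log n)^2)$ rounds. However, the usual way to get factor two from these algorithms is to take $\epsilon$ of order $1/(nW)$, and their bounds are then at least logarithmic. Every constant ratio requires $\Omega(\sqrt{\log n/\log\log n})$ rounds [Kuhn et al. 2016].

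We show that factor two is achievable in sublogarithmic time with short messages and polynomial local computation.

**Theorem 1.1.** *Suppose that the nodes have distinct $O(\log n)$-bit identifiers. Let $\eta\in(0,1/2]$ and $L=\log(n/\eta)$. There is a fully distributed randomized algorithm, with $\eta$ as its only parameter, that always outputs a vertex cover within $O(L/\log L)$ rounds. The weight of the cover is at most*
$$\bigl(2-2^{-O(L^{7/8})}\bigr)\,opt$$
*with probability at least $1-\eta$, and at most $2\,opt$ in expectation. Messages have $O(L+\log W)$ bits. The expected local computation per round is polynomial in $\Delta$, $L$ and $\log W$.*

For constant $\eta$ the time is $O(\log n/\log\log n)$, whatever the weights. Nodes that know a polynomial bound on $n$ can take $\eta=1/\mathrm{poly}(n)$ at the same cost. For polynomial weights the algorithm runs in the CONGEST model, where, as a function of $n$, it matches the best known time for ratio $2+\epsilon$.

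Compared with Grandoni et al., the speed has a price. The round bound is now certain and the ratio is probabilistic, whereas for them it is the reverse. We also use identifiers, $O(L)$ more bits per message, and a weaker bound on local computation.

The algorithm first computes a cover $K$ and a dual solution $y$ whose ratio exceeds two by at most a tiny amount. Suppose that $K$ is not already good enough. Then nearly all of $y$ lies on edges between an optimal cover $C$ and its complement $I$. From a node of $I$, any edge leads to $C$, and an edge chosen according to $y$ then usually leads back to $I$. Labels passed along these alternating walks therefore tend to stay in $I$, although no node knows $I$. We thin out the labels by sampling until many nodes see only a few of them. This yields a heavy set colored with few colors, from which we extract an independent set to drop from $K$.

The initial solution comes from Ben-Basat et al. [2019]. The label sampling is modeled on the spanner construction of Baswana and Sen [2007], and we use the clustering of Miller et al. [2013], which builds on Linial and Saks [1993]. Faour et al. [2021] used heavy independent sets to go below ratio two in CONGEST on restricted graph classes. Closest in outline is the work of Amiri et al. [2026] on unweighted graphs excluding a minor. They also repair an oversized cover by exchanging independent sets for their uncovered neighbors, and they find these sets using sparsity. Our contribution is a way to find such exchanges in arbitrary weighted graphs without collecting the topology of any neighborhood.

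Section 2 fixes notation, and Section 3 gives two packing routines. Section 4 finds the colored set, and Section 5 turns it into a lighter cover. Section 6 assembles the algorithm.

## 2. PRELIMINARIES

The dual of the linear relaxation of vertex cover is
$$\max\sum_{e\in E}y_e\quad\text{s.t.}\quad\sum_{u\in N(v)}y_{vu}\le w_v\ \ (v\in V),\qquad y\ge0,\tag{D}$$
where $N(v)$ is the neighborhood of $v$. We put $N(S)=\bigcup_{v\in S}N(v)$. For node values $a_v$, let $a(S)=\sum_{v\in S}a_v$. For edge values $y_e$ we use the following notation.

- $|y|$ is the sum over all edges, and $y[S]$ is the sum over edges with both endpoints in $S$.
- $y(v,S)$ is the sum over edges from $v$ to $S$.
- $y(v)=y(v,V)$ is the *load* of $v$, and $y(S)=\sum_{v\in S}y(v)$.

The network is synchronous, and in each round a node may send one message to each neighbor. A node initially knows its weight, its incident edges, its positive integer identifier, and $\eta$. It has private random bits. Nodes of weight zero join the cover at once and are deleted, so we assume that all weights are positive and that $E\neq\emptyset$. Logarithms are binary.

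We use the inequality of McDiarmid [1989]. If $f$ is a function of independent variables, and the $i$th variable can change $f$ by at most $c_i$, then
$$\Pr\bigl(|f-E[f]|\ge x\bigr)\le2\exp\Bigl(-2x^2\big/\sum_ic_i^2\Bigr).\tag{1}$$
We also use two standard bounds for a sum of independent indicators with mean $\mu$. It is zero with probability at most $e^{-\mu}$, and for $x\ge6\mu$ it is at least $x$ with probability at most $2^{-x}$.

Let $j_0$ be a sufficiently large absolute constant. For an integer $j\ge j_0$, the *parameters of level $j$* are
$$t=2^j,\quad h=t^2,\quad\Gamma=2^{t^4},\quad p=2^{-3t^6},\quad M=2^{t^7},\quad R=2^{t^8},\quad\delta=M^{-41}.$$
We add the subscript $j$ when needed. Note that
$$\Gamma^{t^4}=M^t=R,\qquad p^h=R^{-3},\qquad\Gamma\le M,\qquad p^3\ge1/M.$$

The *level* $j(v)$ of a node $v$ is the least $j\ge j_0$ such that $R_j$ is at least $1/\eta$ and at least every identifier within distance two of $v$. Levels are computed in two rounds. Since $\log R_{j+1}=256\log R_j$, every level that occurs has $t^8=O(L)$.

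## 3. DISTRIBUTED PACKINGS

The first routine is the algorithm of Ben-Basat et al. [2019] with node-dependent parameters. We include the proof because of this change. Let $\epsilon_v=\delta_{j(v)}^2$, and let $r_v=w_v-y(v)$ denote the residual weight of $v$.

**Lemma 3.1.** *In $O(L/\log L)$ deterministic rounds one can compute a feasible solution $y$ of (D) and a vertex cover $K$ with $r_v\le\epsilon_vw_v$ for all $v\in K$. All numbers used are dyadic and have $O(L+\log W)$ bits.*

*Proof.* Let $\alpha_v=2^{\lceil j(v)/2\rceil}$. For an edge $e=uv$, let $\alpha_e=\min\{\alpha_u,\alpha_v\}$ and $R_e=\min\{R_{j(u)},R_{j(v)}\}$. By the definition of levels, both endpoints have degree at most $R_e$.

Initially $y=0$, each node has *scale* $s_v=w_v$, and each edge has *bid* $\beta_e=\min\{w_u,w_v\}/(4R_e)$. An edge is *live* until one of its endpoints joins $K$. An iteration has three steps.

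1. Node $v$ is *busy* if its live bids sum to more than $s_v/(4\alpha_v)$.
2. Each live edge adds $\beta_e$ to $y_e$. If neither endpoint is busy, it then multiplies $\beta_e$ by $\alpha_e$.
3. Each node with $r_v\le s_v/2$ halves its scale and all its live bids. It joins $K$ if now $s_v=\epsilon_vw_v$.

Between iterations, $s_v/2<r_v\le s_v$ and the live bids at $v$ sum to at most $s_v/4$. Indeed, this holds initially. Step 2 keeps the bound on the bids and leaves $r_v>s_v/4$, and step 3 restores the invariant. Hence $y$ is feasible, and the nodes of $K$ satisfy the claimed inequality.

A node is busy at most $2\alpha_v$ times per scale, hence at most $2\alpha_v\log(1/\epsilon_v)=O(L^{15/16})$ times in all. The bid of $e=uv$ never exceeds $\min\{w_u,w_v\}/4$ and is halved at most $\log(1/(\epsilon_u\epsilon_v))$ times. So the number of times it is multiplied is at most
$$\frac{\log R_e}{\log\alpha_e}+\log\frac1{\epsilon_u\epsilon_v}=O(L/\log L).$$
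In each iteration in which $e$ is live, its bid is multiplied or an endpoint is busy. This bounds the time. Finally, $\beta_e$ and $y_e$ are multiples of $\epsilon_u\epsilon_v/(4R_e)$ and are at most $W$. ∎

The second routine uses the same multiplicative raising, but is much coarser and faster. Fix a level and a graph with at most $R$ nodes. A *constraint* is a set of edges at one node, together with a capacity $\kappa>0$, both known to that node. Its load under a vector $z$ is the sum of $z$ over its edges. It is *full* if its load exceeds $\kappa/\Gamma$.

**Lemma 3.2.** *Given a set of edges, each lying in some constraint, one can compute in $O(t^4)$ rounds a vector $z\ge0$ on these edges that respects all capacities and puts every edge in a full constraint.*

*Proof.* Let $\kappa_e$ be the least capacity of a constraint containing $e$. Start with $z_e=\kappa_e/R$, which respects the capacities. Then repeat $t^4$ times: every edge that lies in no full constraint multiplies its value by $\Gamma$. Only constraints that are not full gain load, so the capacities remain respected. An edge that ends in no full constraint was multiplied every time. Its value is then $\kappa_e$, so one of its constraints is full, a contradiction. ∎

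## 4. A HEAVY COLORED SET VIA ALTERNATING WALKS

In this section and the next, the level is fixed and the input consists of:

- a weighted graph $H$ whose identifiers are at most $R$;
- a vertex cover $K$ of $H$;
- a feasible dual solution $y$ that vanishes on every edge with an endpoint outside $K$.

Neighborhoods and distances refer to $H$. We put
$$a_v=y(v)\le w_v,\qquad\omega=a(K)=2|y|.$$
If $\omega>0$, a *witness* is a vertex cover $C$ of $H$ with
$$y[C]+w(C\setminus K)\le\delta\omega.\tag{2}$$
We write $I$ for the complement of $C$, which is independent. Witnesses are used only in the analysis.

We first discard nodes that would be expensive to remove from $K$. Apply Lemma 3.2 to the edges joining a node $v$ with $a_v>0$ to a node $u\notin K$. Each such node has one constraint, containing all of these edges at that node. The capacity is $M^{-39}a_v$ at $v$ and $w_u$ at $u$. Let $U\subseteq K$ be the set of nodes with $a_v>0$ that have no full constraint.

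**Lemma 4.1.** *We have $w(N(U)\setminus K)\le M^{-38}\omega$. For every witness, $a(I\setminus U)\le p\omega$.*

*Proof.* Let $z$ be the vector computed. The constraint of every node of $N(U)\setminus K$ is full. These nodes therefore weigh at most $\Gamma|z|\le\Gamma M^{-39}\omega\le M^{-38}\omega$.

A node $v\in I\setminus U$ with $a_v>0$ has $z(v)>M^{-39}a_v/\Gamma$, and all this load is on edges to $C\setminus K$. Hence
$$a(I\setminus U)\le\Gamma M^{39}w(C\setminus K)\le\omega/M\le p\omega.\qquad∎$$

Next we run phases $i=0,\dots,h-1$. At the start of phase $i$, each node $v$ of a set $X_i\subseteq U$ holds a *label* $\lambda_i(v)$. Initially $X_0=U$, and every node holds its own identifier. The originator of a label attaches to it $h$ independent bits, one per phase, each equal to 1 with probability $p$. The label is *kept* in phase $i$ if the corresponding bit is 1. Phase $i$ has three steps.

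1. **Packing.** Apply Lemma 3.2 to the edges of $H[X_i]$, obtaining $z$. Each $v\in X_i$ has a *node constraint* of capacity $a_v$ on all its edges. For every label $\lambda\ne\lambda_i(v)$, it also has a *label constraint* of capacity $p^5a_v$ on its edges to neighbors labeled $\lambda$.
2. **Recording.** Let $F_i$ be the set of nodes of $X_i$ whose node constraint is not full. Each of them records the *list* of labels for which its label constraint is full.
3. **Relaying.** Each $v\in U$ sends a request to one neighbor, choosing $x$ with probability $y_{vx}/a_v$. A node $x\in X_i$ answers each request independently. For each neighbor $u\in X_i$ whose label is kept and differs from $\lambda_i(x)$, it chooses $u$ with probability $z_{xu}/(2pa_x)$ and returns the label of $u$. With the remaining probability it returns nothing. If these probabilities sum to more than one, or if $x\notin X_i$, it returns nothing. The nodes that receive a label form $X_{i+1}$.

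Finally, let $F_*$ be the set of nodes of $U$ whose pair ($a_v$, identifier) is lexicographically larger than that of every neighbor in $U$. Put
$$Q=F_*\cup F_0\cup\dots\cup F_{h-1}.$$
The whole computation takes $O(ht^4)=O(t^6)$ rounds.

The lists give a coloring by a color reduction in the style of Linial [1992].

**Lemma 4.2.** *Without further communication, the nodes can properly color $H[Q]$ with colors of $O(t^6)$ bits.*

*Proof.* The set $F_*$ is independent and gets a color of its own. Every other node $v\in Q$ takes the least $i$ with $v\in F_i$. Its list in that phase has fewer than $p^{-5}$ labels, because $z(v)\le a_v/\Gamma$ and each listed label accounts for load more than $p^5a_v/\Gamma$.

Let $q$ be the least prime that divides none of the differences $\lambda_i(v)-\lambda$, for $\lambda$ in the list. Each difference is nonzero and has at most $\log R=t^8$ prime divisors. So $q$ is among the first $t^8p^{-5}+1$ primes, and has $O(t^6)$ bits. The color of $v$ is $(i,q,\lambda_i(v)\bmod q)$.

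An edge inside $F_i$ lies in a full constraint, which must be a label constraint. Thus one endpoint lists the label of the other. If both endpoints use the same $i$ and $q$, their residues differ. ∎

The next lemma is the main step of the analysis.

**Lemma 4.3.** *If a witness exists, then $a(Q)\ge p^3\omega$ with probability at least $1-2R^{-2}$.*

*Proof.* The set $F_*$ contains a node of $U$ with the largest value of $a$. We may therefore assume that $a_v<p^3\omega$ for all $v\in U$.

Fix a witness $C$. Call a label *good* if it originates in $I$. Let $T_i^+$ and $T_i^-$ be the sets of nodes with a good label in $X_i\cap I$ and $X_i\cap C$, respectively. Put $g_i=a(T_i^+)$ and $b_i=a(T_i^-)$. Since $a(I)=|y|-y[C]$, Lemma 4.1 gives
$$g_0=a(I\cap U)\ge\omega/2-\delta\omega-p\omega\ge\omega/4,\qquad b_0=0.$$
We show that $b_i$ stays small, and that $g_i$ decays much more slowly than the number of labels unless some $F_i$ is heavy.

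*Sampling the labels.* Condition on the execution up to the relaying step of phase $i$. This fixes $X_i$, its labels and $z$, none of which depends on the bits for phase $i$. Let $z'$ be obtained from $z$ by setting it to zero on edges whose endpoints have equal labels. For $x\in X_i$ and $T\subseteq X_i$, define
$$Z(x,T)=\frac1p\sum_{u\in N(x)\cap T:\ \lambda_i(u)\text{ kept}}z'_{xu}.$$
Its mean is $z'(x,T)$. The possible contribution of any one label is at most $p^4a_x$, and these contributions sum to at most $a_x/p$. Their squares thus sum to at most $p^3a_x^2$. By (1),
$$|Z(x,T)-z'(x,T)|\le pa_x\tag{3}$$
except with probability $2e^{-2/p}$.

Now condition also on the bits for phase $i$, and suppose that (3) holds for all $x\in X_i$ and all $T\in\{X_i,T_i^+,T_i^-\}$. Then $Z(x,X_i)\le2a_x$. Hence $x$ answers a request by choosing a node of $T$ with probability exactly $Z(x,T)/(2a_x)\le1$.

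*Good labels that reach $C$.* We have
$$E[b_{i+1}]=\sum_{x\in X_i}y(x,C\cap U)\,\frac{Z(x,T_i^+\cup T_i^-)}{2a_x}.$$
The terms with $x\in C$ sum to at most $2y[C]\le p\omega$. A node $x\in I$ has no neighbor in $T_i^+$, so its term is at most $Z(x,T_i^-)/2$. The node constraints give $\sum_xz'(x,T_i^-)\le b_i$. Together with (3), this yields
$$E[b_{i+1}]\le\tfrac12b_i+\tfrac32p\omega.\tag{4}$$

*Good labels that reach $I$.* Only nodes $x\in C$ have neighbors in $T_i^+$. Moreover,
$$\sum_{x\in C}\bigl(a_x-y(x,I\cap U)\bigr)=2y[C]+a(I\setminus U)\le2p\omega.$$
Therefore
$$E[g_{i+1}]\ge\sum_{x\in X_i}y(x,I\cap U)\frac{Z(x,T_i^+)}{2a_x}\ge\frac12\sum_{x\in X_i}Z(x,T_i^+)-2p\omega\ge\frac12z'(T_i^+)-\frac52p\omega.$$
Each $u\in T_i^+\setminus F_i$ has $z(u)>a_u/\Gamma$. An edge at $T_i^+$ whose endpoints have equal labels has its other endpoint in $T_i^-$, so these edges carry at most $b_i$ in total. It follows that $z'(T_i^+)\ge(g_i-a(F_i))/\Gamma-b_i$, and
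$$E[g_{i+1}]\ge\frac{g_i-a(F_i)}{2\Gamma}-\frac{b_i}2-\frac52p\omega.\tag{5}$$

*Combining the phases.* Under our conditioning, different nodes $v\in U$ receive their labels independently, and $\sum_{v\in U}a_v^2\le p^3\omega^2$. By (1), each of $g_{i+1}$ and $b_{i+1}$ is within $p\omega$ of its mean, except with probability $2e^{-2/p}$. The probability that any of our concentration estimates fails in any phase is at most $2h(3R+2)e^{-2/p}\le R^{-2}$.

Suppose that none fails. Then (4) gives $b_{i+1}\le b_i/2+\frac52p\omega$, so $b_i\le5p\omega$ for all $i$. If also $a(F_i)\le p\omega$ for all $i$, then (5) gives $g_{i+1}\ge g_i/(2\Gamma)-7p\omega$. Consequently
$$g_h\ge\frac{\omega}{4(2\Gamma)^h}-14p\omega=\bigl(2^{-t^6-t^2-2}-14\cdot2^{-3t^6}\bigr)\omega>0.$$
Some label must then have been kept in all $h$ phases, an event of probability at most $Rp^h=R^{-2}$. So with probability at least $1-2R^{-2}$, some $F_i$ has $a(F_i)>p\omega$. ∎

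## 5. FROM COLORS TO A LIGHTER COVER

The nodes have no time to agree globally on a heavy color class, or on whether removing it is profitable. We let clusters of small radius make these decisions, using the random shifts of Miller et al. [2013]. Put $\Lambda=M^5$.

**Lemma 5.1.** *In $O(t)$ rounds, $H$ can be partitioned into clusters, each with a spanning tree of depth at most $3t$. With probability at least $1-2R^{-2}$, every closed neighborhood meets at most $\Lambda$ clusters.*

*Proof.* Each node $u$ draws an integer $\sigma_u\ge0$ with $\Pr(\sigma_u\ge k)=M^{-k}$ for $k\ge0$, and truncates it at $3t$. The *value* of $u$ at $v$ is $\sigma_u-\mathrm{dist}(u,v)$. Each node chooses as its center the node of largest value, breaking ties by identifier.

The largest value is non-negative, so the center is within distance $3t$. It is found by forwarding the best (value, identifier) pair for $3t$ rounds. The next node on a shortest path from $v$ to its center chooses the same center, since a better center for that node would also be better for $v$. This gives the trees.

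Truncation changes some shift with probability at most $RM^{-3t}=R^{-2}$, so we analyze the untruncated shifts. Fix $v$. We may assume that its component has at least $M$ nodes. Let $n_k$ count the nodes whose value at $v$ is at least $k$, and let $\mu_k=E[n_k]$. Then $\mu_k\le M\mu_{k+1}$ for every integer $k$.

Take the largest $k$ with $\mu_k\ge M$, so that $\mu_{k-2}\le M^3\mu_{k+1}<M^4$. Except with probability $e^{-M}+2^{-\Lambda}\le R^{-3}$, we have $n_k\ge1$ and $n_{k-2}\le\Lambda$. In that case, each node of the closed neighborhood of $v$ chooses a center of value at least $k-1$ at that node, hence at least $k-2$ at $v$. A union bound over $v$ finishes the proof. ∎

A cluster can compute and announce a sum or a maximum in $O(t)$ rounds. Procedure $\mathcal E$ computes $Q$ and its coloring as in Section 4, builds the clusters, and continues as follows.

1. **Choosing a color.** Each cluster $A$ starts with $Q\cap A$ and goes through the bits of the colors. At each bit it splits the remaining nodes by that bit, and retains the part of larger $a$-weight. Call the resulting monochromatic set $Q_A$, and let $Q'=\bigcup_AQ_A$. A node of $Q'$ *sees* $A$ if its closed neighborhood meets $Q_A$.
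2. **Ranking the clusters.** Each cluster computes the $a$-weight $m(A)$ of the nodes that see it. For this, each such node outside $A$ reports to one neighbor in $Q_A$. Cluster $A$ is *eligible* if $Q_A\ne\emptyset$ and $m(A)\le2\Lambda a(Q_A)$. An eligible cluster is *dominant* if its pair ($a(Q_A)$, center identifier) exceeds that of every other eligible cluster seen by a node of $Q_A$.
3. **Resolving conflicts.** Each eligible cluster is *marked* independently with probability $1/(2\Lambda)$. A node $v\in Q_A$ joins $J$ if $A$ is dominant, or if $A$ is marked and $v$ sees no other marked or dominant cluster.
4. **Exchanging.** Each cluster computes $c(A)=w(N(J\cap A)\setminus K)$. Every node counted reports to one neighbor in $J\cap A$. The cluster *accepts* if $a(J\cap A)\ge2c(A)$. Let $J'$ be the part of $J$ in accepting clusters. The output is $K'=(K\setminus J')\cup N(J')$.

**Lemma 5.2.** *The set $J$ is independent. If every closed neighborhood meets at most $\Lambda$ clusters, then $a(J)\ge M^{-31}a(Q)$ with probability at least $1-R^{-2}$ over the marks.*

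*Proof.* Suppose that $u\in Q_A$ and $v\in Q_{A'}$ are adjacent nodes of $J$. The coloring is proper, so $A\ne A'$. Each node sees the cluster of the other, which is marked or dominant. So both nodes joined $J$ because their clusters are dominant. Each cluster then outranks the other, which is impossible.

Assume $Q\ne\emptyset$, and let $s=a(Q')$. Colors have $O(t^6)$ bits, hence at most $t^7$ bits, so $s\ge a(Q)/M$. It suffices to show that $a(J)\ge s/\Lambda^6$. Let $d$ be the sum of $a(Q_A)$ over dominant clusters. We may assume that $d<s/\Lambda^6$.

Since $\sum_Am(A)\le\Lambda s$, the ineligible clusters contribute at most $s/2$ to $s$. The highest-ranked eligible cluster is dominant, so every eligible cluster has $a(Q_A)\le d$.

Let $Y$ be the $a$-weight of the nodes of $Q'$ whose cluster is marked and that see no other marked cluster. A node of $Q'$ in an eligible cluster is counted with probability at least $1/(4\Lambda)$. Thus $E[Y]\ge s/(8\Lambda)$. The mark of $A$ changes $Y$ by at most $m(A)$, and
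$$\sum_{A\text{ eligible}}m(A)^2\le4\Lambda^2ds\le4s^2/\Lambda^4.$$
By (1), $Y\ge s/(16\Lambda)$ except with probability $2e^{-\Lambda^2/512}\le R^{-2}$. The nodes that see a dominant cluster have $a$-weight at most $2\Lambda d$. Hence
$$a(J)\ge\frac{s}{16\Lambda}-\frac{2s}{\Lambda^5}\ge\frac s{\Lambda^6}.\qquad∎$$

**Theorem 5.3.** *Procedure $\mathcal E$ takes $O(t^7)$ rounds and returns a vertex cover $K'$ of $H$ with the following properties.*

*(i) Every node of $K\setminus K'$ has $a_v>0$, and $w(K\setminus K')\le2\bigl(w(K)-w(K')\bigr)$. In particular, $w(K')\le w(K)$.*

*(ii) If a witness exists, then $w(K')\le w(K)-\delta\omega$ with probability at least $1-1/R$.*

*Proof.* The time is dominated by the $O(t^6)$ sums in step 1. An edge with an endpoint in $J'$ is covered by $N(J')$, and every other edge is covered by $K\setminus J'$.

Since $J'$ is independent, $K\setminus K'=J'\subseteq U$. The acceptance rule gives $w(K'\setminus K)\le a(J')/2\le w(J')/2$. So $w(K)-w(K')\ge w(J')/2$, which proves (i).

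If a witness exists, the conclusions of Lemmas 4.3, 5.1 and 5.2 all hold with probability at least $1-5R^{-2}\ge1-1/R$. Then $a(J)\ge M^{-31}p^3\omega\ge M^{-32}\omega$. Each node outside $K$ is counted in $c(A)$ for at most $\Lambda$ clusters. By Lemma 4.1,
$$a(J\setminus J')\le2\sum_Ac(A)\le2\Lambda\,w(N(U)\setminus K)\le2M^{-33}\omega.$$
The saving is therefore at least $a(J')/2\ge M^{-32}\omega/4\ge\delta\omega$. ∎

## 6. A SUBLOGARITHMIC ALGORITHM

Procedure $\mathcal E$ needs a bound on the identifiers. To avoid global knowledge, we call it once for each level. Let $H_j$ be the subgraph induced by the nodes within distance two of a node of level $j$. All its identifiers are at most $R_j$.

Algorithm $\mathcal S$ computes the levels, and then $y$ and $K$ by Lemma 3.1. Starting from the cover $K$, it does the following for each level $j$ that occurs, in increasing order.

1. Let $y^j$ agree with $y$ on the edges that have both endpoints in the current cover and at least one endpoint of level $j$. Let it be zero elsewhere.
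2. Run $\mathcal E$ with the parameters of level $j$ on $H_j$, $y^j$, and the part of the current cover in $H_j$. Replace that part by the output.

A node removed in call $j$ has positive load under $y^j$, so all its neighbors in $G$ lie in $H_j$. The current set therefore remains a vertex cover of $G$, and its weight never increases.

**Lemma 6.1.** *The output of $\mathcal S$ weighs at most $(2-2^{-O(L^{7/8})})\,opt$ with probability at least $1-\eta$, and at most $2\,opt$ in expectation.*

*Proof.* Let $C$ be an optimal cover, and let $\rho=\sum_{v\in K}\epsilon_vw_v$. Then $\rho\ge2^{-O(L^{7/8})}opt$. Counting loads gives
$$w(K)\le2|y|-y(V\setminus K)+\rho,\qquad opt=|y|+y[C]+r(C).$$
Hence
$$w(K)+y(V\setminus K)+2y[C]+2r(C)\le2\,opt+\rho.\tag{6}$$
In particular, the output always weighs at most $2\,opt+\rho$. We show that it weighs at most $2\,opt-\rho$ with probability at least $1-\eta$. Since $\eta\le1/2$, both claims follow.

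Let $K_j$ be the set of nodes of $K$ at level $j$. Because $\rho=\sum_j\delta_j^2w(K_j)$ and $\sum_j1/t_j\le1$, some level $j$ satisfies
$$w(K_j)\ge\frac{\rho}{t_j\delta_j^2}.\tag{7}$$
This level does not depend on any random choice. Condition on the execution before call $j$, and let $K^\circ$ be the cover at that point. We may assume that $w(K^\circ)>2\,opt-\rho$, since otherwise we are done. As $w(K)\ge w(K^\circ)$, inequality (6) yields
$$y(V\setminus K)+y[C]+r(C)\le2\rho,\qquad w(K)-w(K^\circ)\le2\rho.$$

Every node of $K\setminus K^\circ$ was removed in an earlier call. Summing Theorem 5.3(i) over those calls gives $w(K\setminus K^\circ)\le4\rho$. Also, $w(C\setminus K)\le r(C)+y(V\setminus K)$. Consequently
$$y[C]+w(C\setminus K^\circ)\le6\rho,\qquad y(V\setminus K^\circ)\le6\rho.\tag{8}$$

The edges at $K_j$ carry at least $y(K_j)/2\ge w(K_j)/4$ under $y$. By (8), at most $6\rho$ of this is lost in passing to $y^j$. So $\omega=2|y^j|\ge w(K_j)/2-12\rho$, and (7) gives
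$$\delta_j\omega\ge\Bigl(\frac1{2t_j\delta_j}-12\delta_j\Bigr)\rho\ge6\rho.$$
By (8), the part of $C$ in $H_j$ is a witness for call $j$. With probability at least $1-1/R_j\ge1-\eta$, this call saves at least $6\rho$. The weight is then at most $2\,opt-5\rho$, and later calls do not increase it. ∎

**Lemma 6.2.** *Algorithm $\mathcal S$ sends messages of $O(L+\log W)$ bits. Its expected local computation per round is polynomial in $\Delta$, $L$ and $\log W$.*

*Proof.* Identifiers, labels with their attached bits, colors, and sets of levels have $O(L)$ bits. The capacities and packing values in $\mathcal E$ are weights or loads multiplied by powers of two between $R^{-O(1)}$ and 1. A cluster adds up at most $R$ weights or loads at a time. By Lemma 3.1, all these numbers have $O(L+\log W)$ bits. A message contains a constant number of such items.

A node has at most $\Delta+1$ nonempty constraints at a time. Its list has at most $\Delta$ labels, so it examines at most $t^8\Delta+1$ primes in Lemma 4.2. All random choices have rational probabilities with $O(L+\log W)$ bits, and can be made from random bits in expected polynomial time. ∎

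**Lemma 6.3.** *Algorithm $\mathcal S$ is fully distributed, and every node halts within $O(L/\log L)$ rounds.*

*Proof.* In $O(1)$ rounds, each node learns which graphs $H_j$ contain it and which contain each of its neighbors. It runs the routine of Lemma 3.1 until it has no live edge. It then takes part in its calls of $\mathcal E$ in increasing order, and halts after the last one. No other call can change its status.

Nodes may reach a call at different times, so we use the local synchronizer of Awerbuch [1985]. In each round of call $j$, a node sends a possibly empty message, tagged with $j$, to every neighbor in $H_j$. It waits for their messages before proceeding, and stores messages that arrive early.

If all nodes have finished everything preceding call $j$ by time $T$, then all have finished call $j$ by time $T+O(t_j^7)$. The total time is thus
$$O(L/\log L)+\sum_jO(t_j^7)=O(L/\log L)+O(L^{7/8})=O(L/\log L).\qquad∎$$

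Theorem 1.1 now follows from Lemmas 6.1, 6.2 and 6.3.

## REFERENCES

Amiri, S., Siebertz, S., and Wawrzyniak, W. 2026. An exact local factor two for vertex cover in graphs excluding a minor. arXiv:2612.00243.

Åstrand, M. and Suomela, J. 2010. Fast distributed approximation algorithms for vertex cover and set cover in anonymous networks. In *SPAA*.

Awerbuch, B. 1985. Complexity of network synchronization. *Journal of the ACM 32*.

Barenboim, L., Elkin, M., Pettie, S., and Schneider, J. 2016. The locality of distributed symmetry breaking. *Journal of the ACM 63*.

Bar-Yehuda, R., Censor-Hillel, K., and Schwartzman, G. 2017. A distributed $(2+\epsilon)$-approximation for vertex cover in $O(\log\Delta/\epsilon\log\log\Delta)$ rounds. *Journal of the ACM 64*.

Bar-Yehuda, R. and Even, S. 1981. A linear-time approximation algorithm for the weighted vertex cover problem. *Journal of Algorithms 2*.

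Bar-Yehuda, R. and Even, S. 1985. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics 25*.

Baswana, S. and Sen, S. 2007. A simple and linear time randomized algorithm for computing sparse spanners in weighted graphs. *Random Structures and Algorithms 30*.

Ben-Basat, R., Even, G., Kawarabayashi, K., and Schwartzman, G. 2019. Optimal distributed covering algorithms. arXiv:1902.09377.

Davies-Peck, P. 2026. Distributed approximate maximum matching and minimum vertex cover via generalized graph decomposition. arXiv:2605.13264.

Faour, S., Fuchs, M., and Kuhn, F. 2021. Distributed CONGEST approximation of weighted vertex covers and matchings. In *OPODIS*.

Grandoni, F., Könemann, J., and Panconesi, A. 2008. Distributed weighted vertex cover via maximal matchings. *ACM Transactions on Algorithms 5*.

Hochbaum, D. S. 1983. Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Applied Mathematics 6*.

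Israeli, A. and Itai, A. 1986. A fast and simple randomized parallel algorithm for maximal matching. *Information Processing Letters 22*.

Karakostas, G. 2005. A better approximation ratio for the vertex cover problem. In *ICALP*.

Khot, S. and Regev, O. 2008. Vertex cover might be hard to approximate to within $2-\epsilon$. *Journal of Computer and System Sciences 74*.

Koufogiannakis, C. and Young, N. E. 2011. Distributed algorithms for covering, packing and maximum weighted matching. *Distributed Computing 24*.

Kuhn, F., Moscibroda, T., and Wattenhofer, R. 2016. Local computation: Lower and upper bounds. *Journal of the ACM 63*.

Linial, N. 1992. Locality in distributed graph algorithms. *SIAM Journal on Computing 21*.

Linial, N. and Saks, M. 1993. Low diameter graph decompositions. *Combinatorica 13*.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*.

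Miller, G. L., Peng, R., and Xu, S. C. 2013. Parallel graph decompositions using random shifts. In *SPAA*.

Monien, B. and Speckenmeyer, E. 1985. Ramsey numbers and an approximation algorithm for the vertex cover problem. *Acta Informatica 22*.
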